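# Adaptive Influence Maximization When Failed Attempts Help Later Ones: A Dichotomy and the Exact Approximation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu studied adaptive influence maximization when users may refuse to be seeds and may be asked again. They obtained the ratio $1-1/e$ under the independent cascade model. We determine how the approximability of their problem depends on the diffusion model. To each local rule of the general threshold model we attach a *priming index*, which measures how much failed activation attempts help later ones. Independent cascade rules have index $0$, and the submodular rules are exactly those of index at most $1$. We prove that if all indices are at most $t\le1$, then the $(1/t)$-th power of every marginal gain is a supermartingale. Hence the adaptive greedy policy has ratio $\Omega((k/N)^t)$ for a budget of $k$ out of $N$ unit-cost trials. The exponent $t$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove a dichotomy for every class of rules that contains independent cascade and is closed under conditioning. If all its indices are zero, the approximation threshold is $1-1/e$. Otherwise no constant ratio is possible, under the same assumption.

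## 1 Introduction

A campaign on a social network recruits a few seed users and relies on them to pass its message on. Kempe, Kleinberg and Tardos [11] formalized the choice of seeds as the influence maximization (IM) problem. When all seeds are chosen at once, the exact diffusion model matters little. Mossel and Roch [13] showed that submodular local rules give a submodular influence spread, so the greedy algorithm has ratio $1-1/e-\varepsilon$ for all of them.

A real campaign can watch each cascade before choosing again, and the users it wants most may decline. Guo and Wu [8] combined these features in the adaptive IM with multiple activations (Adaptive-IMMA) problem. They proved that an adaptive greedy policy has ratio $1-1/e$. They worked in the independent cascade (IC) model, remarking that adaptive submodularity is available only there.

In that model, a user who has turned down three friends is exactly as easy to convince as one who has heard nothing. A campaign cannot count on this. It needs to know which models admit a good policy, and how much is lost when the model is close to IC. The failure of adaptive submodularity answers neither question, since it rules out only one method of proof.

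We answer both questions with one parameter. Let $q(A)$ be the probability that a node resists a set $A$ of active neighbors. Let $P(T\mid A)$ be the probability that a further set $T$ then convinces it. The *priming index* is the least $t\ge 0$ for which $q(A)^tP(T\mid A)$ is nonincreasing in $A$. Our results are as follows.

1. **A local-to-global theorem (Theorem 1).** Index at most $t\le 1$ is exactly the local condition under which the $(1/t)$-th powers of marginal gains are supermartingales in every network. At $t=0$ this becomes adaptive submodularity.
2. **A guarantee for every submodular model (Theorem 2).** The adaptive greedy policy has ratio $1-\exp(-(1-\varepsilon)(k/C)^t)$, where $k$ is the budget and $C$ is the total cost of all trials.
3. **A dichotomy (Theorem 3).** Let a class of rules contain IC and be closed under conditioning. Either all its indices are zero and the threshold is $1-1/e$, or no constant ratio is possible.
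4. **The exact exponent (Theorem 4).** For each rational $t\in(0,1]$, no efficient policy has ratio $N^{-t+\varepsilon}$ on networks of index at most $t$ with $N$ unit-cost trials and a hard budget.

For example, add to IC a single type of node with two neighbors. The first attempt on it succeeds with probability $0.5$, and after a failure the second succeeds with probability $0.501$. The non-adaptive problem still has ratio $1-1/e-\varepsilon$. The adaptive problem has no constant ratio, although greedy achieves $\Omega(N^{-0.003})$.

The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Both use the feature that motivated [8]: the most influential nodes are unwilling to be seeds and must be reached through the network.

## 2 Related Work

**Diffusion models in non-adaptive IM:** Kempe et al. introduced the general threshold model, with IC and linear threshold (LT) as special cases [11], and later the decreasing cascade model [12]. Mossel and Roch [13] proved that local submodularity implies global submodularity. Schoenebeck and Tao [14] proved polynomial hardness for rules in which a second active neighbor adds more than the first. Theorems 1 and 3 are adaptive counterparts of these two results. The adaptive boundary lies strictly inside the submodular class.

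**Adaptive IM under independent cascade:** Golovin and Krause [7] introduced adaptive submodularity and proved the ratio $1-1/e$ under full-adoption feedback. Huang et al. [9] gave scalable implementations, and Guo and Wu [8] added refusals and repeated trials. Our policy is theirs, and we use the truncation and concatenation arguments of [7, 8]. The case $t=0$ of our positive results is a short extension of that work and may be folklore. Adaptivity gaps, which compare two optima and do not concern computation, are studied in [1, 3].

**Beyond adaptive submodularity:** The closest works are [2] and [6]. Fujii and Sakaue [6] defined an adaptive submodularity ratio. They bounded it below by $(k+1)/2k$ for bipartite triggering models and showed that it can be arbitrarily small on general LT networks. Chen, Peng, Schoenebeck and Tao [2] showed that adaptive greedy obtains $1-1/e$ of the *non-adaptive* optimum in submodular models, and that the adaptivity gap there is unbounded. These results give neither a guarantee against the adaptive optimum on general networks nor a superconstant computational lower bound.

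Our reductions borrow three ideas. That a failure can make a weak LT edge decisive underlies the examples in [2, 6]. A long path that is reseeded wherever the cascade breaks appears in [1]. Amplifying a gap by substituting an instance into itself is standard; see [10].

## 3 Problem Formulation

### 3.1 Influence Model

A network is a directed graph with $n$ nodes. Node $v$ has a set $\Gamma(v)$ of incoming neighbors and a *rule*. This is a nonincreasing function $q_v:2^{\Gamma(v)}\to[0,1]$ with $q_v(\emptyset)=1$. Each node draws an independent threshold $\theta_v$ uniformly from $(0,1]$. It becomes active when it is seeded, or when its set $A$ of active incoming neighbors satisfies $1-q_v(A)\ge\theta_v$. The final active set is monotone in the seeds and independent of the order of updates. We assume that rules can be evaluated in polynomial time to any required precision.

An IC rule is $q_v(A)=\prod_{u\in A}(1-p_{uv})$. For $0<t\le1$, an $\mathrm{LT}_t$ rule is
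$$q_v(A)=\Big(1-\sum_{u\in A}w_{uv}\Big)^{1/t},\qquad w_{uv}\ge0,\quad \sum_u w_{uv}\le1 .$$
Thus $\mathrm{LT}_1$ is the LT model, and IC is the limit as $t\to0$ with weights proportional to $t$. In each of these models, a node whose only incoming edge has probability or weight $1$ *copies* its neighbor.

### 3.2 Problem Definition

As in [8], node $u$ can be asked to be a seed $b(u)\ge0$ times. Each trial succeeds independently with probability $\beta_u\in(0,1]$. The $i$-th trial costs $c(u,i)$, where $0<c(u,1)\le c(u,2)\le\cdots$. Let $N=\sum_u b(u)\ge1$, with $b$ given in unary. Let $C$ be the total cost of all $N$ trials. We may assume that the budget satisfies $0<k\le C$.

After each trial a policy sees the answer, and sees the active set once the cascade has ended. A *realization* consists of all thresholds and answers. A policy meets a *hard budget* if its cost never exceeds $k$. It meets an *expected budget*, the constraint of [8], if in every realization its cost averaged over its own coins is at most $k$.

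**Problem 1.** Find a policy $\pi$ that meets the budget and maximizes $f(\pi)$, the expected number of active nodes.

A node with $b(u)=0$ is *unwilling*, and other nodes are *willing*. An instance is *simple* if all $b(u)\in\{0,1\}$, all $\beta_u$ and all costs equal $1$, and $k$ is an integer. Then $N=C$ is the number of willing nodes. A policy is *efficient* if a randomized polynomial-time algorithm computes its decisions.

**Remark 1.** Our hard instances are simple. One may instead give each unwilling node one trial with $\beta_u=n^{-2}$, which changes the optimum by at most $1$. We prove hardness by creating gaps in the optimal value. An efficient policy can be simulated to estimate its value, so one whose ratio beats the gap by a factor of two would put NP in BPP.

## 4 The Properties

### 4.1 The Priming Index

For a rule $q$ and a set $A$ with $q(A)>0$, *conditioning on $A$* gives the rule $T\mapsto q(A\cup T)/q(A)$ on the remaining neighbors. It describes a node that has resisted $A$. Put $P(T\mid A)=1-q(A\cup T)/q(A)$.

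**Definition 1 (Priming Index).** The index $\tau(q)$ is the least $t\ge0$ such that
$$q(B)^t\,P(T\mid B)\le q(A)^t\,P(T\mid A)\tag{1}$$
whenever $A\subseteq B$, $q(B)>0$ and $T\cap B=\emptyset$. It is $\infty$ if there is no such $t$.

Since $q(B)\le q(A)$, inequality (1) remains true when $t$ increases.

**Lemma 1.**

(a) $\tau(q)=0$ if and only if $q$ is a decreasing cascade rule, that is, $P(\{u\}\mid A)$ is nonincreasing in $A$ for each $u$.

(b) $\tau(q)\le1$ if and only if $1-q$ is submodular.

(c) Every $\mathrm{LT}_t$ rule has index at most $t$.

*Proof.* For (a), write $1-P(T\mid A)$ as a product of the failure probabilities of single attempts. For (b), inequality (1) at $t=1$ reads $q(B)-q(B\cup T)\le q(A)-q(A\cup T)$, and this holds trivially if $q(B)=0$.

For (c), put $y=1-\sum_{u\in A}w_{uv}$, $w=\sum_{u\in T}w_{uv}$ and $\varphi(z)=1-(1-z)^{1/t}$. Then $q(A)^tP(T\mid A)=y\varphi(w/y)$. This is nondecreasing in $y$, because $\varphi$ is concave and $\varphi(0)=0$. ∎

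The example in the introduction has index $\log_2 1.002<0.003$.

### 4.2 From Local Rules to Marginal Gains

We expose a cascade one attempt at a time. A *state* $\psi$ consists of the active set $A$ and, for each $v\notin A$, the set $S_v\subseteq A\cap\Gamma(v)$ of neighbors that have failed on $v$.

An *exploration* starts with no active nodes and takes steps of two kinds. A seeding step adds a node to $A$. An attempt by $a\in(A\cap\Gamma(v))\setminus S_v$ activates $v$ if $\theta_v\le1-q_v(S_v\cup\{a\})$, and otherwise adds $a$ to $S_v$. The choice of step may depend on the past, on independent randomness, and on the thresholds of active nodes.

By induction, given all this information, the thresholds of inactive nodes are independent and uniform on $(1-q_v(S_v),1]$. The *residual network* is obtained by deleting $A$ and conditioning each remaining rule $q_v$ on $S_v$. Let $\sigma(w\mid\psi)$ be the expected spread of $w$ in it, or $0$ if $w\in A$. When no attempt is pending, this is the expected gain from making $w$ a seed.

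**Theorem 1.** Suppose all rules have index at most $t\in[0,1]$. For every exploration $\psi_0,\psi_1,\dots$ and every node $w$:

- if $t>0$, then $\sigma(w\mid\psi_j)^{1/t}$ is a supermartingale;
- if $t=0$, then $\sigma(w\mid\psi_j)$ is nonincreasing.

Conversely, if $\tau(q)>t$, the conclusion fails in a network made of sources, copies and one node with rule $q$.

*Proof.* Consider a step that concerns an inactive node $v$. If $w$ is active or $w=v$, then $\sigma(w\mid\cdot)$ is unchanged or becomes zero. So assume that $w$ is inactive and $w\ne v$.

Run the cascade from $w$ in the residual network with $v$ deleted. Let $\alpha$ be its expected size, and let $T$ be the set of incoming neighbors of $v$ that it activates. Let $Y\ge0$ be the number of further nodes, including $v$, that become active if $v$ is then restored and activated. The pair $(T,Y)$ does not involve the rule or threshold of $v$. Hence
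$$\sigma(w\mid\psi)=\alpha+y,\qquad y=\mathbb E\big[P(T\mid S_v)\,Y\big],$$
where $P$ refers to $q_v$.

If the step activates $v$, the new value is $\alpha$, since $v$ is deleted and has made no attempts yet. This settles seeding steps, and attempts that cannot fail.

Otherwise the attempt by $a$ fails with probability $\zeta=q_v(S_v\cup\{a\})/q_v(S_v)>0$. After a failure the value is $\alpha+y'$, where $y'=\mathbb E[P(T\mid S_v\cup\{a\})Y]$. The set $T$ is disjoint from $A$, so (1) gives $\zeta^t y'\le y$. This proves the case $t=0$. For $0<t\le1$, Minkowski's inequality gives
$$\big\|\alpha+y'\mathbf 1_{\rm fail}\big\|_{1/t}\le\alpha+\zeta^ty'\le\alpha+y ,$$
which is the supermartingale inequality.

For the converse, let $A,B,T$ violate (1). Take a node $v$ with rule $q$ and attach $W$ copies of it. Let its neighbors in $A$, $B\setminus A$ and $T$ copy three sources, the last of which is $w$. Seed the first source. With positive probability $v$ resists, and then $\sigma(w\mid\cdot)=W\,P(T\mid A)+O(1)$. Now seed the second source. With conditional probability $q(B)/q(A)$ the value becomes $W\,P(T\mid B)+O(1)$. For large $W$ this contradicts the conclusion. ∎

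No loss accumulates with the depth of the network, and cycles are allowed.

## 5 Algorithm and Theoretical Analysis

### 5.1 Adaptive Greedy Policy

Let $\boldsymbol x(u)$ be the number of trials made on $u$. From now on $\psi$ also records $\boldsymbol x$. If $\boldsymbol x(u)<b(u)$, the *density* of $u$ is $\beta_u\sigma(u\mid\psi)/c(u,\boldsymbol x(u)+1)$. Let $d^*(\psi)$ be the largest density, or $0$ if no trial remains.

**Algorithm 1 (Adaptive greedy [8]).** While some budget remains:

1. Estimate the densities by simulating the residual network, and select the next trial of a node with the largest estimate.
2. If its cost $c$ exceeds the remaining budget $k'$, stop with probability $1-k'/c$.
3. Make the trial and observe the result.

This policy meets the expected budget. With unit costs and integer $k$, it also meets the hard budget.

### 5.2 Theoretical Analysis

**Lemma 2.** Suppose all indices are at most $t\le1$. Let $\psi$ be the final state of any policy $\pi$, and let $\pi^*$ meet the expected budget. Then
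$$f(\pi^*)\le f(\pi)+k^{1-t}C^t\,\mathbb E\,d^*(\psi).$$

*Proof.* After $\pi$ ends, run $\pi^*$ in the same realization with independent coins. Show it only the feedback that it would have received alone. Its own active set lies inside the combined active set, so this feedback is determined by the answers and the thresholds of active nodes. The combined run is therefore an exploration, and its value is at least $f(\pi^*)$.

Condition on $\psi$. Only trials $(u,i)$ with $i>\boldsymbol x(u)$ can add anything. Let $Z_{ui}$ indicate that $\pi^*$ makes such a trial, and put $z_{ui}=\mathbb E[Z_{ui}\mid\psi]$. Let $\psi_{ui}$ be the combined state just before the trial, or the final state if it is never made.

The answer to the trial is independent of the past. By Hölder's inequality, Theorem 1 and optional stopping, its expected gain is
$$\beta_u\,\mathbb E\big[Z_{ui}\,\sigma(u\mid\psi_{ui})\mid\psi\big]\le\beta_u\,z_{ui}^{1-t}\sigma(u\mid\psi)\le d^*(\psi)\,c(u,i)\,z_{ui}^{1-t}.$$
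For $t=0$ the first inequality follows directly from monotonicity. The second uses that costs are nondecreasing.

The budget constraint holds in every realization, so $\sum c(u,i)z_{ui}\le k$. Hölder's inequality then gives $\sum c(u,i)z_{ui}^{1-t}\le k^{1-t}C^t$. Sum over the trials and average over $\psi$. ∎

**Theorem 2.** Suppose all indices are at most $t\le1$, and let $0<\varepsilon<1$. Algorithm 1 can be implemented in time polynomial in the input size and $1/\varepsilon$ so that its value is at least
$$\Big(1-e^{-(1-\varepsilon)(k/C)^t}\Big)f(\pi^*)$$
for every policy $\pi^*$ that meets the expected budget.

*Proof.* Take $\pi^*$ optimal. First suppose that each selected trial has density at least $(1-\varepsilon/2)d^*$. Run the policy without a budget, letting a trial of cost $c$ occupy $c$ units of time. Let $d(y)$ be the density of the trial in progress at time $y$, and let $\psi_y$ be the state before that trial.

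The policy with budget $y$ makes each trial with probability equal to the fraction of its interval that lies in $[0,y]$. Its value is therefore $g(y)=\int_0^y\mathbb E\,d(z)\,dz$. The policy that stops at $\psi_y$ has value at most $g(y)$. By Lemma 2, for almost every $y\le k$,
$$f(\pi^*)-g(y)\le\frac{k^{1-t}C^t}{1-\varepsilon/2}\,g'(y).$$
Integrating gives $g(k)\ge(1-e^{-(1-\varepsilon/2)(k/C)^t})f(\pi^*)$.

It remains to account for sampling. The spread of an inactive node lies in $[1,n]$. So $O(n\varepsilon^{-2}\log(nN/\delta))$ simulations per estimate make all estimates accurate within a factor $1\pm\varepsilon/4$, except with probability $\delta$. The analysis above applies to the ideal policy that replaces inaccurate estimates by exact values. The two policies differ in value by at most $\delta n$.

The slack between the two bounds is at least $\frac{\varepsilon}{2e}(k/C)f(\pi^*)$. Also $f(\pi^*)\ge(k/C)\min_u\beta_u$, since a policy may make all trials with probability $k/C$. Hence a $\delta$ with polynomially bounded $\log(1/\delta)$ suffices. ∎

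The policy does not need to know $t$. With unit costs and $\varepsilon=1/5$, its ratio is at least $\frac12(k/N)^t$.

## 6 A Dichotomy for Diffusion Models

An adaptive policy faces a residual network after its first cascade. It is therefore natural to consider classes of rules that are closed under conditioning. We show that one rule of positive index in such a class creates a small constant gap, and that this gap multiplies under substitution.

### 6.1 Gadgets and Their Rates

A *gadget* is a simple instance without a budget, with a distinguished unwilling *output*. Its willing nodes are called *inputs* and have no incoming edges.

**Definition 2 (Rate).** The rate $\rho(H)$ of a gadget $H$ is the least $\rho$ such that every policy satisfies
$$\Pr[\text{the output becomes active}]\le\rho\cdot\mathbb E[\text{number of seeds}].$$

The *union* of several disjoint replicas of $H$ has a new output, which is active as soon as one of their outputs is. The *composition* $H\circ H'$ replaces each input of $H$ by the output of its own replica of $H'$.

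**Lemma 3.** A union of replicas of $H$ has rate at most $\rho(H)$. Moreover, $\rho(H\circ H')\le\rho(H)\rho(H')$.

*Proof.* In either construction, consider one replica. Fix the policy's coins and all thresholds outside it. No edge enters the replica, so the seeds placed in it form a policy for it. Thus the probability that its output becomes active is at most its rate times the expected number of seeds placed in it. Summing over the replicas proves the first claim.

For the composition, the same sum shows that the expected number of activated inputs of $H$ is at most $\rho(H')$ times the expected number of seeds. Now fix the coins and the thresholds in all replicas of $H'$. The inputs of $H$ become active one at a time, according to a policy for $H$. Apply the definition of $\rho(H)$ and average. ∎

**Lemma 4.** Let $\tau(q)>0$. From IC rules and one rule obtained by conditioning $q$, one can build a constant-size acyclic *gate* with two entry nodes and an output, which behaves as follows. The first entry to become active activates the output with probability $p$. If it fails, the second does so with probability $p'$. Here $\frac12\le p<p'\le1$. While the output is inactive, the state of the gate is determined by its entries.

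*Proof.* Let $A,B,T$ violate (1) at $t=0$. Let $r$ be $q$ conditioned on $A$, and put $X=B\setminus A$. Then $r(X\cup T)<r(X)r(T)$.

Take two nodes with rule $r$. For one of them, the neighbors in $X$ copy the first entry and those in $T$ copy the second. For the other, exchange the entries. Their remaining neighbors are unwilling sources. The output is an IC node with edges of probability $1$ from these two nodes and edges of probability $1/2$ from the entries. Then
$$1-p=\tfrac12r(X)r(T)>0,\qquad(1-p)(1-p')=\tfrac14r(X\cup T)^2<(1-p)^2 .$$
The last assertion holds because both nodes with rule $r$ are inactive whenever the output is. ∎

We use the following form of Feige's theorem on maximum coverage [4, Section 5]. We are given a universe $U$, an integer $K$, and a family of subsets of size $|U|/K$ each. It is NP-hard to distinguish the case that $K$ of the sets partition $U$ (YES) from the case that any $K$ sets cover at most $\frac23|U|$ elements (NO).

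**Lemma 5.** There is a constant $\gamma>0$, depending only on the gate, with the following property. From such a set system one can construct in polynomial time a gadget $H_0$ and a number $\rho_1\in[1/(4K),1]$ such that:

- in the YES case, some policy succeeds with probability at least $1/(4K)$, and this probability equals $\rho_1$ times its expected number of seeds;
- in the NO case, $\rho(H_0)\le(1-\gamma)\rho_1$.

*Proof.* Give each entry of the gate its own *side*, with one input per set and one unwilling node per element. A set activates its elements with probability $1$. Each element has an IC edge of probability $1/|U|$ to the entry. Assume $|U|\ge2$, and put
$$\omega=(1-1/|U|)^{|U|},\qquad h=1-\omega^{1/K},\qquad s=1-\omega,\qquad s'=1-\omega^{2/3}.$$
Covering a new fraction $z$ of the elements activates an inactive entry with probability $1-\omega^z$. Since $\omega\in[1/4,1/e]$, we have $h\ge1/(2K)$, $s\ge1/2$ and $s-s'\ge1/8$. Define
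$$\mu=\frac{p'-p}2,\qquad\gamma=\frac{(1-p)\mu}{16},\qquad x_1=\frac{p+(1-p)p's}{1+(1-p)s},\qquad x_0=x_1-\gamma,\qquad\rho_1=hx_1 .$$
From $x_1-p=2\mu(1-p)s/(1+(1-p)s)$ we get $p\le x_0<x_1\le p+\mu$. In particular, $x_0\ge\mu$ and $p'-x_0\ge\mu$.

*YES case.* Seed one set on the first side. If its entry becomes active and the output does not, seed the sets of the partition on the second side, stopping if that entry becomes active. This second stage activates the entry with probability $s$ and uses $s/h$ seeds in expectation. So the policy succeeds with probability $h(p+(1-p)p's)$ and uses $1+(1-p)s$ seeds in expectation, as claimed.

*NO case.* Award $1$ for activating the output and charge $hx_0$ per seed. We show that no policy has positive expected profit. It suffices to consider deterministic policies that stop once the output is active.

First consider the stage after one entry has become active and failed. Only seeds on the other side are useful. They follow a fixed sequence, of length $j$ say, until that entry becomes active. Let $h_i\le h$ be the conditional probability that the $i$-th seed activates it, and put $r_i=\prod_{l<i}(1-h_l)$. The expected profit of this stage is at most
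$$\sum_{i\le j}r_i(p'h_i-hx_0)=(p'-x_0)\sum_{i\le j}r_ih_i-x_0\sum_{i\le j}r_i(h-h_i).\tag{2}$$
Whatever was covered earlier, the first sum on the right is at most $s$, and its first $K$ terms add up to at most $s'$.

If $j\le K$, then (2) is at most $(p'-x_0)s'$. If $j>K$, then $\sum_{i\le K}r_ih\ge\sum_{i\le K}(1-h)^{i-1}h=s$, so the second sum is at least $s-s'$. In both cases (2) is at most
$$\Lambda=(p'-x_0)s-\mu/8\ \ge0 .$$

Now consider a seed placed while both entries are inactive. It activates an entry with probability at most $h$. Credit it with all the profit that follows in that event. Its expected net contribution is at most
$$h\big(p+(1-p)\Lambda-x_0\big)=h\Big(\gamma\big(1+(1-p)s\big)-\frac{(1-p)\mu}8\Big)\le0 .$$
Thus $\rho(H_0)\le hx_0\le(1-\gamma)\rho_1$. ∎

### 6.2 The Classification

**Theorem 3.** Let $\mathcal Q$ be a class of rules that contains the IC rules and is closed under conditioning. Consider simple instances with rules in $\mathcal Q$, under either kind of budget.

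(a) If every rule has index $0$, an efficient policy has ratio $1-1/e-\varepsilon$. None has ratio $1-1/e+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) Otherwise, no efficient policy has a positive constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For fixed $\varepsilon\in(0,1)$, none has ratio $2^{-\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial-time algorithms. This holds on acyclic networks that use only one fixed non-IC rule.

*Proof.* Part (a) follows from Theorem 2 and from the hardness of maximum coverage [4], which IC networks with deterministic edges encode.

For (b), fix a depth $d$ and put $\eta=\rho_1^d/(4d)$. Let $H_1$ be the union of $\lceil4K\ln(1/\eta)\rceil$ replicas of $H_0$, and let $H_{j+1}=H_1\circ H_j$. Use the network $H_d$ with an integer budget $k$ between $4\rho_1^{-d}$ and $6\rho_1^{-d}$.

In the NO case, Lemmas 3 and 5 show that any policy of expected cost at most $k$ activates the output with probability at most $6(1-\gamma)^d$.

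In the YES case, run the policy of Lemma 5 on the replicas in $H_1$ in turn, until one succeeds. This fails with probability at most $\eta$ and uses at most $1/\rho_1$ seeds in expectation. On $H_{j+1}$, follow this policy, implementing each seed by a recursive call on the corresponding replica of $H_j$. Abort if a call fails.

Each call uses a fresh replica. So the expected cost on $H_j$ is at most $\rho_1^{-j}$, and the failure probabilities satisfy $e_{j+1}\le\eta+e_j/\rho_1$. Hence $e_d\le d\eta\rho_1^{-d}=1/4$. By Markov's inequality, the policy cut off after $k$ seeds still succeeds with probability at least $1/2$.

If the set system has size $m$, then $H_d$ has $n_0\le(dm)^{O(d)}$ nodes. Attach $W=\lceil n_0(1-\gamma)^{-d}\rceil$ unwilling copies of its output. The optimum is at least $W/2$ in the YES case and at most $7(1-\gamma)^dW$ in the NO case.

Constant $d$ gives an arbitrarily large constant gap in polynomial time. For $d=\lceil\log^{2/\varepsilon}m\rceil$, the size is quasi-polynomial, the gap is $2^{\Omega(d)}$, and $\log^{1-\varepsilon}n=o(d)$. ∎

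## 7 Optimality of the Exponent

Fix a rational $t\in(0,1]$. All networks in this section use $\mathrm{LT}_t$ rules, and implied constants may depend on $t$. We first obtain a very small gap in the expected cost of activating one node. A long path then turns it into a gap of $N^{t-\varepsilon}$ in the spread.

### 7.1 The Cost of One Repair

A *repair unit* $R$ has $m$ willing nodes and one unwilling node $o$. The node $o$ has no outgoing edges and is certainly active once all willing nodes are. Let $\operatorname{cost}(R)\le m$ be the least expected number of seeds used by a policy that continues until $o$ is active. We ignore seeds placed on active nodes, since they have no effect.

**Lemma 6.** Given $R$ and a rational $c_*\in(0,m]$, it is NP-hard to distinguish $\operatorname{cost}(R)\le c_*$ from $\operatorname{cost}(R)\ge c_*+m^{-9}$.

*Proof.* For an ordering of the vertices of a graph $H$, let $\ell(e)$ be the position of the earlier endpoint of edge $e$. Computing the minimum $\nu(H)$ of $\sum_e\ell(e)$ over all orderings is the min sum vertex cover problem, which is NP-hard [5].

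Let $H$ have $m_0$ vertices, with $m_0$ large. Add isolated vertices until there are $m=m_0^5$; these $m$ vertices are the willing nodes. Replace each edge by two opposite edges of weight $\eta=m^{-7}$. Join every vertex to $o$ with weight $1/m$.

Put $F(j)=(1-j/m)^{1/t}$. The threshold of $o$ is independent of the rest of the network. So a policy has expected cost $\mathbb E\sum_{j\ge0}F(|A_j|)$, where $A_j$ is the set of active vertices after $j$ seeds when the policy is continued as if $o$ were inactive.

A deterministic policy follows a fixed ordering until some attempt along an edge of $H$ succeeds, and every ordering can occur. There are at most $m^2$ such attempts, each with conditional success probability $\eta/t+O(m\eta^2)$. Two or more succeed with probability $O(m^4\eta^2)$. If exactly one succeeds, at step $j$, the sum decreases by $\sum_{i=j}^{m-1}(F(i)-F(i+1))=F(j)$. The sum always lies in $[0,m]$. Therefore
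$$\operatorname{cost}(R)=\sum_{j<m}F(j)-\frac\eta t\max_{\text{orderings}}\sum_eF(\ell(e))+O(m^5\eta^2).$$

Since $F$ is decreasing, some maximizing ordering puts the added vertices last. For $j\le m_0$ we have $F(j)=1-j/(tm)+O(m_0^2/m^2)$. Hence
$$\operatorname{cost}(R)=\sum_{j<m}F(j)-\frac{\eta|E(H)|}t+\frac{m^{-8}}{t^2}\big(\nu(H)+O(1/m_0)\big).$$
The first two terms can be computed to any required precision. Consecutive values of $\nu(H)$ are thus separated by at least $m^{-8}/2$ in cost, which proves the lemma. ∎

### 7.2 A Path of Repairs

**Theorem 4.** Let $t\in(0,1]$ be rational and let $0<\varepsilon<t$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $N^{-t+\varepsilon}$ on simple $\mathrm{LT}_t$ instances with a hard budget.

*Proof.* Take $R$ and $c_*$ from Lemma 6, with $m$ large. Fix an integer $a>47/\varepsilon$ for which $a/t$ is an integer. Set
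$$\delta=m^{-9},\quad M=m^{21},\quad D=m^a,\quad\zeta=D^{-1/t},\quad L=M/\zeta,\quad k=\lfloor M(c_*+\delta/2)\rfloor .$$

The network has a willing source $z_0$, unwilling nodes $z_1,\dots,z_L$, and replicas $R_1,\dots,R_L$ of $R$ with outputs $o_j$. Node $z_j$ has an edge of weight $1-1/D$ from $z_{j-1}$ and an edge of weight $1/D$ from $o_j$.

Call $j$ *blocked* if $z_{j-1}$ alone does not activate $z_j$. This has probability $\zeta$. Call $j$ *leaky* if $o_j$ alone activates $z_j$. This has probability $1-(1-1/D)^{1/t}\le1/(tD)$. The two neighbors together always activate $z_j$.

*Case 1: $\operatorname{cost}(R)\le c_*$.* Seed $z_0$. Whenever the cascade stops at a blocked index $j$, activate $o_j$ by an optimal policy for $R_j$. The repair costs are independent and bounded by $m$, and each is nonzero with probability $\zeta$. So the total cost has mean at most $1+Mc_*$ and variance at most $Mm^2$. By Chebyshev's inequality it exceeds $k$ with probability $O(m^2/(M\delta^2))=O(1/m)$. Thus $z_L$ is activated within the budget with probability at least $1/2$.

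*Case 2: $\operatorname{cost}(R)\ge c_*+\delta$.* Fix any policy that uses at most $k$ seeds. Call $j$ *premature* if the first seed in $R_j$ is placed while $z_{j-1}$ is inactive. At that moment no attempt has been made on $z_j$, so its threshold is still uniform. There are at most $k$ premature indices. Hence
$$\Pr[\text{some premature index is blocked or leaky}]\le\frac{2k}{tD}.\tag{3}$$

Modify the process so that $z_j$ becomes a copy of $z_{j-1}$ as soon as $j$ is declared premature. Outside the event in (3), the two processes agree. In the modified process $z_0,z_1,\dots$ become active in order. After the policy stops, continue without a budget: seed $z_0$ if necessary, and repair each index at which the cascade stops. This creates no further premature indices.

Let $\mathcal F_j$ be the history up to the moment when $z_{j-1}$ becomes active. It determines whether $j$ is premature. If $j$ is blocked and not premature, let $X_j$ be the number of seeds placed in $R_j$ until $o_j$ becomes active. Otherwise let $X_j=0$. Then $X_j$ is known by the time $z_j$ becomes active.

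Suppose $j$ is not premature. The thresholds of $z_j$ and $R_j$ are then independent of $\mathcal F_j$. Once all randomness outside $R_j$ is fixed with $j$ blocked, the seeds counted by $X_j$ form a policy for $R_j$ that runs until $o_j$ is active. Therefore
$$\mathbb E[X_j\mid\mathcal F_j]\ge\zeta(c_*+\delta),\qquad\mathbb E[X_j^2\mid\mathcal F_j]\le\zeta m^2 .$$
Take $\lambda=\delta/(2m^2)$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$$\mathbb E[e^{-\lambda X_j}\mid\mathcal F_j]\le e^{-\lambda\zeta(c_*+3\delta/4)} .$$
So the product of $e^{-\lambda X_j+\lambda\zeta(c_*+3\delta/4)}$ over the non-premature indices has expectation at most $1$. There are at least $L-k$ such indices. Since $\zeta k(m+1)\le M\delta/8$, Markov's inequality gives
$$\Pr\Big[\sum_jX_j\le k\Big]\le e^{\lambda k-\lambda\zeta(L-k)(c_*+3\delta/4)}\le e^{-\lambda M\delta/8}=e^{-m/16}\le\frac1D .$$
If $z_L$ is active when the policy stops, then $\sum_jX_j\le k$. Together with (3), this shows that the original process activates $z_L$ with probability at most $3k/(tD)$.

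*The gap.* Let $n_0$ be the number of nodes so far. Attach $W=Dn_0$ unwilling copies of $z_L$. The network has polynomial size. Its optimum is at least $W/2$ in Case 1 and at most $4kW/(tD)$ in Case 2. The gap is at least $tD/(8k)\ge D/m^{23}$.

Finally, $N=1+Lm$ satisfies $D\le N\le m^{23}D^{1/t}$. Hence $N^{t-\varepsilon}\le m^{23}D^{1-\varepsilon}\le D/m^{24}$, which is less than half the gap. Remark 1 completes the proof. ∎

**Remark 2.** By Lemma 1(c) and Theorems 2 and 4, the approximation exponent in $N$ is exactly $t$, both for $\mathrm{LT}_t$ and for the class of all rules of index at most $t$. If nodes may carry polynomially bounded rewards, the copies of $z_L$ can be replaced by one reward. Then $n=\Theta(N)$, and the exponent in $n$ is also $t$.

## 8 Conclusion

For Adaptive-IMMA with unit costs, among classes that contain IC and are closed under conditioning, a constant ratio exists exactly for the decreasing cascade models. Across the remaining submodular models, the priming index governs the loss, and the greedy policy attains the optimal exponent at every rational level of the index. The lower bounds are conditional on $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

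Several questions remain open. Theorem 4 concerns the worst rules of a given index under a hard budget. For one fixed rule of positive index, or under an expected budget, we prove only the bound of Theorem 3. We also have not classified families that are not closed under conditioning, or networks in which every node is willing and accepts with certainty at unit cost.
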